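# The Optimal Threshold for the Homogeneous Selective Labels Problem, Uniformly in the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under selective labels, outcomes are seen only for accepted individuals. For a homogeneous population, discounted reward is known to be maximized by accepting when the posterior mean exceeds a threshold, which is defined by an infinite recursion. This paper locates that threshold. A Brownian stopping rule, evaluated at an explicit effective sample size, is shown to be within a bounded number of successes of the optimal rule for every sample size and every discount factor. Correction terms are then derived that make the error vanish as the sample size grows, uniformly in the discount factor. For Bernoulli outcomes, this answers Yao's question of how Chernoff's continuity correction applies to non-normal Gittins indices.

## 1 Introduction

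A lender learns whether an applicant repays only by granting the loan. Such *selective labels* [19, 18] force a decision-maker to pay for information by accepting individuals who appear unprofitable. Wei [24] studied this trade-off for a population with one unknown success probability and a beta prior. The main theorem there states that a threshold policy maximizes discounted reward. The threshold $c_n$ on the posterior mean is also shown to increase with the sample size $n$, but its value is left to dynamic programming.

The same model is the discounted one-armed Bernoulli bandit [2], and $c_n$ traces a level set of the Gittins index [13]. The index has been studied for monotonicity in $n$ [14] and for discount factor $\gamma\to1$ at a fixed state [17]. The main approximation is the diffusion approximation of Chang and Lai [4] and Brezzi and Lai [3], built on Bather's Brownian boundary [1]. Yao [26] added a heuristic continuity correction for normal rewards and asked whether and how it extends to other distributions (Remark 6). Russo [22] related the normal index to a posterior quantile as $\gamma\to1$, and listed non-normal rewards and uniform limit theorems as open directions.

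This paper determines the critical number of successes $nc_n$ up to $o(1)$ as $n\to\infty$, with no restriction on how $\gamma$ varies with $n$. In comparison, the diffusion limit determines it up to $o(\sqrt n)$ when $n$ is of order $1/(1-\gamma)$, and the corresponding formula can be wrong by order $n$ elsewhere. To the author's knowledge, even a uniformly bounded error was not previously available. Section 2 sets up the problem, and Section 3 states the result and reduces it to three regimes.

**Other related work.** Three ingredients are classical. The ladder-height continuity correction is due to Chernoff [5], Chernoff and Petkau [6] and Hogan [15]. Lai, Yao and AitSahlia [20] proved it for finite-horizon problems in the diffusion scaling. The solution of discounted stopping problems for random walks goes back to [9, 7]. The $L$-numbers of one-sided sequential tests are Lorden's [21]. Skewness corrections for prescribed boundaries appear in [16]. Fine boundary expansions are known for the Chow–Robbins game [10, 23], where [23] also uses an exactly harmonic mixture of exponentials.

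## 2 Problem formulation

Each accepted individual succeeds independently with probability $p$. A success earns $1-c$ and a failure earns $-c$, where $c\in(0,1)$. A rejection earns nothing and reveals nothing. Rewards are discounted by $\gamma\in(0,1)$.

In belief state $(n,\hat p)$ we have $p\sim\mathrm{Beta}(s,n-s)$, where $s=n\hat p$ and $0<s<n$ are real. The optimal value is $V^*=\max\{\tilde V,0\}$, where
$$
\tilde V(n,\hat p)=\sup_{\tau\ge1}\mathbb E\sum_{k<\tau}\gamma^k(p-c)=\hat p-c+\gamma\,\mathbb E\,V^*(n+1,\hat p_1). \tag{1}
$$
Here $\hat p_k$ is the posterior mean after $k$ more outcomes, and stopping times may be infinite. By [24], $\tilde V>0$ exactly when $\hat p>c_n$. Since
$$
(1-\gamma)V^*=\hat p-c+\sup_{\tau\ge0}\mathbb E[\gamma^\tau(c-\hat p_\tau)^+],
$$
the threshold $c_n$ is non-increasing in $\gamma$.

Let $Y_k$ count the successes among the next $k$ outcomes, with law $\mathbb P_p$ given $p$. Put
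$$
r=-\log\gamma,\qquad \sigma^2=c(1-c),\qquad \kappa=\frac{1-2c}3,\qquad S_k=\frac{Y_k-ck}{\sigma},
$$
$$
\mathrm{KL}(q)=q\log\frac qc+(1-q)\log\frac{1-q}{1-c},\qquad \lambda(q)=-\mathrm{KL}'(q)=\log\frac{c(1-q)}{q(1-c)}.
$$
Throughout, $c\in[c_0,1-c_0]$ for a fixed $c_0>0$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $c_0$.

## 3 The optimal threshold

### 3.1 A Brownian rule and its corrections

Let $Z$ be standard Brownian motion. For $w,y>0$, consider
$$
\sup_{0\le\tau\le w}\mathbb E\Big[(y+Z_\tau)^+\exp\Big(\frac1w-\frac1{w-\tau}\Big)\Big]. \tag{2}
$$
The following facts are from [1, 4] and are collected in [26, Sec. 3.1]. Stopping at once is optimal exactly when $y\ge b(w)$, for a function $b>0$. A Brownian motion whose drift has prior $N(u,v)$, discounted at rate $r$, has Gittins index $u+\sqrt r\,b(v/r)$. Finally,
$$
b(w)\sim \frac w{\sqrt2}\quad(w\to0),\qquad e^{b(w)^2/2w}\sim\frac{w}{\sqrt{16\pi\log w}}\quad(w\to\infty). \tag{3}
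$$
Define $\beta(t)=t\sqrt r\,b(1/(rt))$.

**Lemma 1.** *$\beta(t)$ is non-decreasing and $\beta(t)/\sqrt t$ is non-increasing. Hence $\beta$ is locally Lipschitz, with $0\le\beta'\le\beta/2t$.*

Define the *effective sample size* $t(n,q)$ and the approximate threshold $q_n\in(0,c)$ by
$$
t(n,q)=\frac{n(c-q)^2}{2\sigma^2\,\mathrm{KL}(q)}\asymp n,\qquad n(c-q_n)=\sigma\,\beta\big(t(n,q_n)\big). \tag{4}
$$
Set $q_n=0$ if there is no root. There is at most one root. Indeed, by convexity of $\mathrm{KL}$, multiplying $c-q$ by $k>1$ multiplies $t$ by at most $k$, and so multiplies $\beta$ by at most $\sqrt k$.

Four corrections are needed. Let $H$ be the value of $-S_k$ at the first $k$ with $S_k<0$. The first three are
$$
\rho=\sigma\frac{\mathbb E_cH^2}{2\,\mathbb E_cH},\qquad 
\Theta(\gamma)=\frac{\sigma}{\sqrt{2r}}-\sum_{k\ge1}\frac{\gamma^k}{k}\mathbb E_c(Y_k-ck)^+,
$$
$$
\Delta(q)=\frac1{\lambda(q)}\log\left[\frac{c-q}{L(q)}\sqrt{\frac{\mathrm{KL}(q)}{2q(1-q)}}\right],
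$$
where
$$
L(q)=\exp\Big(-\sum_{k\ge1}\frac1k\sum_{j=0}^k\min\{\mathbb P_q(Y_k=j),\mathbb P_c(Y_k=j)\}\Big).
$$
For the fourth, let
$$
g(t,x)=xt^{-3/2}e^{x^2/2t},\qquad G(t)=g(t,\beta(t)),\qquad \tau=\inf\{w\ge0:x+Z_w\le-\beta(t+w)\},
$$
and define
$$
J(t,x)=\mathbb E\big[\tau e^{-r\tau}g_x(t+\tau,x+Z_\tau)\big],\qquad \eta(rt)=\frac{J_x(t,-\beta(t)+)}{2G(t)}. \tag{5}
$$
By Brownian scaling the last ratio depends only on $rt$. Thus $\eta$, like $b$, is a single function with no parameters.

**Lemma 2.** *$\eta$ is well defined and continuous on $(0,\infty)$, with $\eta(0+)=1$ and $\eta(\infty)=1/2$.*

### 3.2 Uniform expansion of the threshold

**Theorem 1.**

*(a) There is a constant $C$ such that $|nc_n-nq_n|\le C$ for all $n>0$ and all $\gamma\in(0,1)$.*

*(b) As $n\to\infty$, uniformly over $\gamma\in(0,1)$ and $c\in[c_0,1-c_0]$,*
$$
nc_n=nq_n+\Delta(q_n)+\Theta(\gamma)-\rho+\kappa\Big(\eta(rn)-\frac32\Big)+o(1)\qquad\text{if }q_n>0, \tag{6}
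$$
*and $0\le nc_n\le\frac12+o(1)$ if $q_n=0$.*

At a given $n$, the reachable values of $s$ are spaced one apart. So beyond a sample size that does not depend on $\gamma$, the threshold in (6) (or $0$ when $q_n=0$) gives an optimal decision in all but at most one state for each $n$.

The effective sample size cannot be replaced by $n$. Take $c=1/2$ and $q_n\to q\in(0,c)$. Then $t/n$ has a limit below one, and $\beta(n)/\beta(t)\sim\sqrt{n/t}$ by (3). The plain diffusion threshold $c-\sigma\beta(n)/n$ therefore errs by order $n$ successes.

Theorem 1 follows from three propositions. Each concerns an arbitrary sequence of parameters $(n,\gamma,c)$ with $n\to\infty$ and $q_n>0$.

**Proposition 2.** *If $\gamma\to1$ and $c-q_n\to0$, then $n(c_n-q_n)=\rho+\kappa\,\eta(rn)+o(1)$.*

**Proposition 3.** *If $\gamma$ stays away from $1$, then $c-q_n\to0$ and $n(c_n-q_n)=\Theta(\gamma)+o(1)$.*

**Proposition 4.** *If $c-q_n$ stays away from $0$, then $rn\to0$ and $n(c_n-q_n)=\Delta(q_n)+o(1)$.*

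Proposition 2 is the answer to Yao's question. Chernoff's correction $\rho$ does apply, together with the effective sample size and a skewness term $\kappa\eta$. For $c=1/2$ the correction is a quarter of a success. The lemmas and propositions are proven in Appendix A.

*Proof of Theorem 1.* First we show that the regimes match:
$$
\Delta(q)-\rho-\kappa\to0\ \text{ as }c-q\downarrow0,\qquad \Theta(\gamma)-\rho-\kappa/2\to0\ \text{ as }\gamma\uparrow1. \tag{7}
$$
For fixed $t$, the map $r\mapsto\beta(t)$ is continuous, non-increasing and onto $(0,\infty)$. So for any $n$ and $q\in(0,c)$, some $\gamma$ gives $q_n=q$.

Take any sequence of pairs $(c,q)$ with $c-q\downarrow0$. For the $j$th pair, use Proposition 4 to choose $n\ge j$ and $\gamma$ such that $q_n=q$ and both $rn$ and $|n(c_n-q_n)-\Delta(q)|$ are below $1/j$. Proposition 2 applies to the resulting sequence, and $\eta(0+)=1$ gives the first limit. The second follows in the same way from Proposition 3 and $\eta(\infty)=1/2$.

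It suffices to prove (6) along a subsequence of any given sequence. We may therefore assume that one of the three propositions applies. By (7) and Lemma 2, the sum of the corrections in (6) then equals, up to $o(1)$, respectively $\rho+\kappa\eta(rn)$, $\Theta(\gamma)$ or $\Delta(q_n)$. This proves (6).

If $q_n=0$, decrease $\gamma$ until $q_n=n^{-2}$. This can only increase $c_n$. The series defining $L$ converges locally uniformly on $0\le q<c$, so $\Delta$ is continuous with $\Delta(0+)=1/2$. Proposition 4 now gives $nc_n\le1/2+o(1)$.

Finally, $\rho\le1/2$, and $\eta,\Delta,\Theta$ are bounded by continuity and their endpoint behavior. This gives (a) for large $n$. For the remaining $n$, use $|nc_n-nq_n|\le n$. ∎

## 4 Discussion

Uniformity in $\gamma$ is useful when individuals have features. With finitely many groups and independent priors, the problem splits into homogeneous ones [25]. A group with arrival probability $w$ has effective discount factor $\gamma w/(1-\gamma+\gamma w)$. Theorem 1 therefore covers common and rare groups with the same error bound.

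Some limitations remain. The functions $b$ and $\eta$ are not given in closed form, although they need to be computed only once. The proof does not give a numerical value for $C$ or a uniform rate in (6), and it does not address $c\to0$ or $c\to1$.

## A Proofs

### A.1 Proof of Lemma 1

In (2), rescale space by $\sqrt w$ and time by $w$. The discount becomes $\exp(-\tau/(w(1-\tau)))$, which increases with $w$. Hence $b(w)/\sqrt w$ is non-decreasing, as shown in [1].

Rescaling instead by $w$ and $w^2$ gives the discount $\exp(-\tau/(1-w\tau))$, taken to be zero for $\tau\ge1/w$. This decreases with $w$, so $b(w)/w$ is non-increasing. With $w=1/(rt)$ we have $\beta=\sqrt t\,b(w)/\sqrt w=r^{-1/2}b(w)/w$, and the lemma follows. ∎

### A.2 Brownian estimates and proof of Lemma 2

Let $\mathcal C=\{x>-\beta(t)\}$, $\mathcal L_0=\partial_t+\frac12\partial_x^2$ and $\mathcal L=\mathcal L_0-r$. Write $g=g_+-g_-$, where
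$$
g_\pm=(2\pi)^{-1/2}\int\theta^\pm e^{\theta x-t\theta^2/2}\,d\theta,\qquad \mathcal L_0g_\pm=0.
$$
Define
$$
U(t,x)=\sup_\tau\mathbb E\int_0^\tau e^{-rw}g(t+w,x+Z_w)\,dw.
$$
By Girsanov's theorem, $U$ is $t^{-1/2}e^{x^2/2t}$ times the value of the Brownian bandit with prior $N(x/t,1/t)$ and a zero alternative. Hence $\{U>0\}=\mathcal C$, the time $\tau$ in (5) is optimal, and $\mathcal LU=-g$ in $\mathcal C$.

Since $\beta$ is locally Lipschitz, $\tau$ is almost surely continuous in the starting point. Bound a difference quotient of $U$ above and below using the optimal times of its two endpoints, as in [8]. The integral form of $g_\pm$ justifies dominated convergence. It follows that $U$ is $C^1$, with derivatives obtained by differentiating $g$ under the expectation. In particular $U_t=U_x=0$ on $\partial\mathcal C$. For $u=rU-g$, the Markov property gives, in $\mathcal C$,
$$
u=\mathbb E[e^{-r\tau}G(t+\tau)],\qquad u_x=-\mathbb E[e^{-r\tau}g_x(t+\tau,x+Z_\tau)],\qquad \mathcal LJ=u_x.
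$$

**Scales.** Define
$$
z^2=6+\log\Big(1+\frac1{rt}\Big),\qquad \epsilon^2=r+\frac{z^2}t,\qquad \Lambda^2=r+\frac1t+\frac{(x^-)^2}{t^2},
$$
$$
A=A_0(t)e^{(x^-)^2/4t},\qquad A_0=\epsilon^{-2}z^{1/2}r^{-1/2}t^{-3/2}.
$$
Call $t$ *early* if $rt$ is below an arbitrary fixed constant, and *late* if $rt$ is above one such positive constant. The two ranges are taken to overlap. By (3):

| | $\beta$ | $e^{\beta^2/2t}$ | $\epsilon$ | $G$ |
|---|---|---|---|---|
| early | $\asymp z\sqrt t$ | $\asymp1/(rtz)$ | $\asymp z/\sqrt t$ | $\asymp r^{-1}t^{-2}$ |
| late | $\asymp r^{-1/2}$ | $\asymp1$ | $\asymp\sqrt r$ | $\asymp r^{-1/2}t^{-3/2}$ |

Thus $1/\beta+\beta/t\lesssim\epsilon$ and $|G'|\lesssim\epsilon^2G$. In $\mathcal C$ we have $\Lambda\lesssim\epsilon$. On $\partial\mathcal C$ we have $\Lambda\asymp\epsilon$ and $A\asymp G/\epsilon^2$. At early times, in $\mathcal C$,
$$
|\partial_t^i\partial_x^jg_-|\lesssim\Lambda^{1+2i+j}t^{-1/2}e^{(x^-)^2/2t}\lesssim\Lambda^{2+2i+j}A. \tag{8}
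$$
For the second inequality, fix $t$ and put $y=x^-/\sqrt t$. The ratio of its two sides varies like $e^{y^2/4}/(1+y)$. Up to a constant this is largest on $\partial\mathcal C$, where the ratio is of order one.

Since $z^2\ge6$, we have $d\log\epsilon^{-2}/d\log t\le7/6$. So $t^{1/3}A_0$ is non-increasing, and differentiation gives $\mathcal LA\le-\Lambda^2A/12$. Itô's formula yields the following comparison principle.

**(CP)** Let $f$ be bounded and continuous on $\bar{\mathcal C}\cap\{t_0\le t\le t_1\}$, where $t_1\le\infty$. Suppose $|\mathcal Lf|\le k\Lambda^2A$ inside, and $|f|\le kA$ on $\partial\mathcal C$ and at $t_1$ if it is finite. Then $|f|\le12kA$.

Around a point of $\bar{\mathcal C}$, take the box with half-widths $\Lambda^{-2}/2$ in time and $\Lambda^{-1}$ in space. On this box, $\Lambda$, $\epsilon$ and $A$ vary by bounded factors. Fix $\alpha=19/20$. Write $f=O_k(w)$ if, after rescaling the box to unit size, the $C^{k+\alpha,(k+\alpha)/2}$ norm of $f$ on the part of a fixed smaller concentric box inside $\mathcal C$ is $O(w)$.

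**Lemma 3.** *Let $P=U-g_+/r$ at early times and $P=U-g/r$ at late times. Then $P=O_3(A)$ and $J=O_2(\epsilon A)$. On boxes meeting $\partial\mathcal C$, also $U=O_3(A)$.*

*Proof.* At late times, $\mathcal LP=0$ and $0\le P=u/r\lesssim G/r\asymp A$. At early times, $\mathcal LP=g_-$ and $-g_-/r\le P\le0$. On $\partial\mathcal C$, $|P|=g_+/r\lesssim1/(r\beta^2)\asymp A$. At a terminal time $t_1\asymp1/r$, (8) gives $|P|\lesssim A$. So (CP) and (8) give $|P|\lesssim A$. Interior estimates now give $P=O_3(A)$ on boxes that miss $\partial\mathcal C$.

Consider a box meeting $\partial\mathcal C$. There $g=O_k(\Lambda^2A)$ and $U-P=O_k(A)$ for every $k$. At late times this follows from the formula for $g$. At early times it follows from (8) and
$$
|\partial_x^jg_+|\lesssim(\sqrt t+|x|)^{-2-j}\qquad(x\le C\sqrt t), \tag{9}
$$
since $\sqrt t+|x|\asymp\beta$ on the box.

Rescale the box, divide $U$ by the value of $A$ at its center, and flatten the boundary. Since $\beta'\lesssim\Lambda$, the resulting equation has bounded drift. We use the local Dirichlet $W^{2,1}_p$ and Schauder estimates [12, Chs. VII and IV] on successively smaller boxes, with Sobolev exponent $100$.

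First, $U$ is bounded in $W^{2,1}_{100}$, so $U_t$ and $U_x$ are bounded in $L^{100}$. These two functions are continuous, vanish on the boundary, and solve the same equation with sources $-g_t$ and $-g_x$. They are therefore bounded in $W^{2,1}_{100}\subset C^{1+\alpha,(1+\alpha)/2}$. The same Hölder bound holds for $U_{xx}=2(rU-g-U_t)$. This proves that $U$ and $P$ are $O_3(A)$.

On the boundary $U_{xx}=2G\asymp\Lambda^2A$, and differentiating $U_x(t,-\beta(t))=0$ gives $\beta'=U_{tx}/U_{xx}$. So the rescaled boundary is bounded in $C^{1+\alpha/2}$.

Finally, $u=g_-+rP$ at early times and $u=rP$ at late times. Hence $\mathcal LJ=u_x=O_2(\Lambda^3A)$. Since $J=0$ on $\partial\mathcal C$ and $\epsilon$ is decreasing, (CP) gives $|J|\lesssim\epsilon A$. The Schauder estimates give $J=O_2(\epsilon A)$. ∎

*Proof of Lemma 2.* Lemma 3 shows that $\eta$ exists and is bounded. It also gives
$$
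|\eta(rt')-\eta(rt)|\lesssim\epsilon|t'-t|^{1/2} \tag{10}
$$
whenever the right side is small.

For $rt\le1$, let $k(t)=1/(z\sqrt t)$, which is decreasing. We have $\mathcal L(P_x-J)=-rP_x=O(k\Lambda^2A)$. On $\partial\mathcal C$, $P_x-J=-\partial_xg_+/r=O(kA)$ by (9). At $t=1/r$ we have $k\asymp\epsilon$. Thus (CP) gives $|P_x-J|\lesssim kA$.

On a boundary box, $U_x-J$ is therefore $O(kA)$. It vanishes on $\partial\mathcal C$ and satisfies $\mathcal L(U_x-J)=-rU_x=O(k\Lambda^2A)$. The boundary gradient estimate gives
$$
2G|1-\eta|\lesssim k\epsilon A\asymp G/z^2,
$$
so $\eta(0+)=1$.

Now take $r=1$ and $t\to\infty$. Then $\beta$ and $t^{3/2}G$ tend to $1/\sqrt2$. By (5) and the Laplace transform of a Brownian passage time,
$$
t^{3/2}J(t,-\beta+y)\to ye^{-\sqrt2y}/\sqrt2.
$$
Since $t^{3/2}J_{xx}$ is bounded, the derivatives at $y=0$ converge too. Hence $\eta(\infty)=1/2$. ∎

### A.3 Proof of Proposition 2

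Below, $n$ ranges over the given sample size and all later ones, and $\epsilon=\epsilon(n)$. The hypotheses imply that $\epsilon\to0$ uniformly. Indeed $r\to0$, and if the given sample size is early, then $\epsilon\asymp\beta/t\asymp c-q_n$ there.

**Step 1: change of measure.** Let $x=(s-cn)/\sigma$ and $v=x/n$. Expectations are now under $\mathbb P_c$. One outcome takes $(n,x)$ to $(n+1,x+\xi)$, where
$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^3=3\mu,\qquad \mu=\kappa/\sigma,\qquad |\xi|\le a:=1/\sigma.
$$
Write $\mathcal Df=\gamma\,\mathbb Ef(n+1,x+\xi)-f$ and $\psi(\theta)=\log\mathbb Ee^{\theta\xi}$. The parameter $\theta=\sigma(\operatorname{logit}p-\operatorname{logit}c)$ has posterior density proportional to $e^{\theta x-n\psi(\theta)}$, and $p-c=\sigma\psi'(\theta)$. Define
$$
m=(2\pi)^{-1/2}\int e^{\theta x-n\psi}\,d\theta,\qquad h_\pm=(2\pi)^{-1/2}\int(\psi')^\pm e^{\theta x-n\psi}\,d\theta,\qquad h=h_+-h_-=vm.
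$$
These are martingales along the walk. Put $\nu=(1-\gamma)/r$, $W=\nu mV^*/\sigma$ and $\tilde W=\nu m\tilde V/\sigma$. Then (1) becomes
$$
W=\tilde W^+,\qquad \tilde W=\nu h+\gamma\,\mathbb EW(n+1,x+\xi). \tag{11}
$$
Thus $W$ is the value of stopping the walk with running reward $\nu h$. Consequently $h/r\le W\le h_+/r$. Also $W$ is non-decreasing in $x$, because $h_x>0$.

Stirling's formula gives
$$
m=\frac{\sigma\,e^{n\mathrm{KL}(\hat p)+\vartheta}}{\sqrt{n\hat p(1-\hat p)}},\qquad 0\le\vartheta\le\frac1{12s}+\frac1{12(n-s)}. \tag{12}
$$
The effective sample size has the form $t=n\phi(v)$, with $\phi(v)=1+\mu v+O(v^2)$. Modify $\phi$ outside a fixed neighborhood of $0$ so that it has bounded derivatives and values in $[1/2,2]$. Brownian functions are evaluated at this $t$.

For small $v$ we have $n\mathrm{KL}(\hat p)=x^2/2t$. Using $\hat p(1-\hat p)=\sigma^2(1+3\mu v-v^2)$ in (12), we get
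$$
h=g\,\big(1+O(v^2+1/n)\big)\qquad\text{for small }v. \tag{13}
$$
We also have
$$
|h_+-g_+|\lesssim n^{-2}\quad(x\le0),\qquad |h_--g_-|\lesssim n^{-2}\quad(x\ge0). \tag{14}
$$
To see the first bound, substitute $\psi(\theta)=\omega^2/2$ in $h_+$. Then $\theta=\omega-\mu\omega^2/2+O(\omega^3)$ and $\theta\gtrsim\omega$ for all $\omega\ge0$. The exponents in $h_+$ and $g_+$ differ by $O(|x|\omega^3+x^2\omega^2/n)$, and both are at most $-(\omega|x|+n\omega^2)/C$. The difference of the integrals is therefore bounded by a constant times
$$
\int_0^\infty\omega(\omega^2+1/n)e^{-n\omega^2/C}d\omega\lesssim n^{-2}.
$$
The second bound is symmetric.

**Step 2: an approximate solution.** Let $d=x+\beta(t)$. By Lemma 1, $\partial_xd=1+O(\epsilon)$ and $\partial_nd=O(\epsilon)$. Fix a large constant $D\ge6(a+2)$, and let
$$
\Omega=\{d\ge-D/3\},\qquad \Omega'=\{d\ge-D/2\}.
$$
One step from $\Omega$ stays in $\Omega'$. States in $\Omega'$ with $x\le0$ have $|v|\lesssim\epsilon$.

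The operator $Tf=(f-Df_x)(t,x+D)$ extrapolates a function on $\mathcal C$ to $\Omega'$. Define
$$
F=TU-\mu J(t,x+D)+(h_+-Tg_+)/r.
$$
We claim that on $\Omega$,
$$
|\mathcal DF+\nu h|\lesssim\mathcal E:=\epsilon^{1+\alpha}\Lambda^2\chi A,\qquad \chi=1+(x^+)^2/n. \tag{15}
$$

In one step, $t$ changes by $\delta=1+\phi'(v)\xi+O(v^2+1/n)$. Hence
$$
\mathbb E\delta=1+O(\Lambda^2\chi),\qquad \mathbb E\delta\xi=\mu+O(\Lambda\chi).
$$
If $f=O_3(A)$, its increment from $(t,x+D)$ is
$$
f_x\xi+\tfrac12f_{xx}\xi^2+\tfrac16f_{xxx}\xi^3+f_t\delta+f_{tx}\delta\xi+O(\Lambda^{3+\alpha}A).
$$
Take expectations and use $r\le\Lambda^2\lesssim\epsilon^2$. This, and the analogous second-order expansion, give
$$
\begin{aligned}
\mathcal Df&=\mathcal Lf+\mu\,\partial_x\mathcal L_0f+O(\mathcal E)&&\text{if }f=O_3(A),\\
\mathcal Df&=\mathcal Lf+O(\mathcal E)&&\text{if }f=O_2(\epsilon A).
\end{aligned}
$$
Apply the first line to $P$ and the second to $P_x$ and $J$. In both time ranges $\mathcal L_0P=u$, so the skewness term cancels against $\mathcal LJ=u_x$:
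$$
\mathcal D(TP-\mu J)=T\mathcal LP+O(\mathcal E).
$$

*Case $rn\le1$.* Here $F=h_+/r+TP-\mu J$, so $\mathcal DF=-\nu h_++Tg_-+O(\mathcal E)$. By (8), (13) and (14), each of $Tg_--g_-$, $g_--h_-$ and $(1-\nu)h_-$ is $O(\Lambda^4A)$. This proves (15).

*Case $rn>1$.* Here $F=h_+/r+TP-\mu J-f/r$, with $f=Tg_-$ and $\mathcal LP=0$. We have $\mathcal L_0f=0$, and $|\partial_t^i\partial_x^jf|\lesssim n^{-1-i-j/2}$ because $x^-\lesssim\sqrt n$. The same Taylor expansion shows that the undiscounted mean increment of $f$ is $O(\chi n^{-3})$. By (13) and (14),
$$
\mathcal D(-f/r)=\nu f+O(\chi n^{-2})=\nu h_-+O(\chi n^{-2}).
$$
Since $n^{-2}\le r^{1/2}n^{-3/2}\asymp\Lambda^4A$, (15) follows again.

**Step 3: comparison of $W$ and $F$.** Let $\Sigma=C_1\epsilon^{1+\alpha}A_0(n)n^{1/4}\sqrt m$. The factor in front of $\sqrt m$ decreases at least as fast as $n^{-1/12}$. Also
$$
\mathbb E\sqrt{m(n+1,x+\xi)/m(n,x)}=\sqrt{c\hat p}+\sqrt{(1-c)(1-\hat p)}\le1-\sigma^2v^2/2.
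$$
Hence $-\mathcal D\Sigma\gtrsim(r+1/n+v^2)\Sigma$. By (12), together with Pinsker's inequality when $x>0$, we have $\Sigma\gtrsim C_1\epsilon^{1+\alpha}\chi A$. So for $C_1$ large, depending on $D$,
$$
|\mathcal DF+\nu h|\le-\mathcal D\Sigma\quad\text{on }\Omega. \tag{16}
$$

For each $n$, let $x_*$ be the point with $d=0$ and let $t_*$ be its effective sample size. Write
$$
G=G(t_*),\qquad d_0=\mu\eta(rt_*),\qquad K=\epsilon^{\alpha-1}=\epsilon^{-1/20}.
$$
Consider the strip $-D/2\le d\le\epsilon^{-0.3}$, in which $x<0$. There $\Sigma\asymp KG$, and $\Sigma(n,x)/\Sigma(n,x_*)=1+O(\epsilon(1+|d|))$ by (12). At height $y$ above the boundary, Lemma 3 and (10) give
$$
U/G=y^2+o(1),\qquad U_x/G=2y+o(1),\qquad \mu J/G=2d_0y+o(1),
$$
for $y=d+D$ in this range.

Next, $n^{-2}/r\lesssim G$. By (14), $|h_+-g_+|/r\le C_2G$ with $C_2$ independent of $D$. By (9), $(g_+-Tg_+)/r$ is $O(G)$ and varies by $o(G)$ across the strip. Altogether,
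$$
F/G=(d-d_0)^2+k_n+e,\qquad |e|\le C_2+o(1), \tag{17}
$$
where $k_n=O(1)$ does not depend on $x$.

We now prove that
$$
|W-F|\le\Sigma\quad\text{on }\Omega'. \tag{18}
$$
Let $f_\pm=\pm(W-F)-\Sigma$. For each fixed member of the parameter sequence, these functions are bounded above on $\Omega'$, since $W-h_+/r$ and $F-h_+/r$ are bounded there.

*Lower bound.* On $\Omega$, (11) and (16) give $f_-\le\gamma\sup f_-$. On $\Omega'\setminus\Omega$, we have $F=O(G)\le\Sigma$, so $f_-\le0$. Hence $\sup f_-\le0$. By (17), this implies $W>0$ at $d=K$, and therefore at all $d\ge K$.

*Upper bound.* At points of $\Omega$ with $W>0$, (11) and (16) give $f_+\le\gamma\sup f_+$. At points of $\Omega$ with $W=0$ we have $d<K$, so (17) gives $f_+\le0$. On $\Omega'\setminus\Omega$,
$$
F(n,x)-F(n,x_*)\ge G\big[(D/3-|d_0|)^2-d_0^2-2C_2-o(1)\big]\ge G,
$$
provided $D$ was chosen large enough. Between these two points $\Sigma$ changes by $O(K\epsilon G)=o(G)$, and $W(n,x)\le W(n,x_*)$. Thus $f_+(n,x)\le f_+(n,x_*)$, and $(n,x_*)\in\Omega$. So $\sup f_+\le\max\{0,\gamma\sup f_+\}$, which proves (18).

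**Step 4: the boundary layer.** We use the stationary solution underlying the correction of [6, 15]. Let $\bar\rho=\rho/\sigma$ and $\tau_y=\min\{k\ge0:y+S_k\le0\}$. Let $H_1,H_2,\dots$ be independent copies of $H$. Define
$$
\varphi(y)=(y+\bar\rho)^2-\mathbb E(y+S_{\tau_y}+\bar\rho)^2=2\,\mathbb EH\sum_{j\ge0}\mathbb E(y-H_1-\dots-H_j)^+.
$$
The second form follows by telescoping over ladder epochs, using $(y+\bar\rho)^2-\mathbb E(y-H+\bar\rho)^2=2y\,\mathbb EH$. So $\varphi$ is convex and vanishes for $y\le0$, and $\varphi(y)=((y+\bar\rho)^+)^2+O(1)$.

Let $\tilde\varphi(y)=\mathbb E\varphi(y+\xi)-1$. The Markov property gives $\tilde\varphi=\varphi$ for $y>0$, and hence $\tilde\varphi(0)=0$. Also $\tilde\varphi=-1$ for $y\le-a$. By convexity, $\varphi=\tilde\varphi^+$ and
$$
\tilde\varphi(y)\gtrsim y,\qquad \tilde\varphi(-y)\le-y/a\qquad(0<y\le1). \tag{19}
$$

Return to the given $n$. Take $x=x_*+d_0+\bar\rho+y$ with $|y|\le1$, and let $M=\lceil\epsilon^{-1/4}\rceil$. During the next $M$ steps, (13) gives $\nu h=-G(1+O(\epsilon M))$. The boundary and $d_0$ move by $O(\epsilon M)$. The discount and the relative change in $G$ are $1+O(\epsilon^2M)$. By (17) and (18), with monotonicity of $W$ below the strip,
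$$
\gamma^MW(n+M,x+S_M)/G=\varphi(y+S_M)+R,\qquad |R|\le CK.
$$
Since $\epsilon M^2\to0$, dynamic programming yields
$$
\tilde W(n,x)/G=\sup_{1\le\tau\le M}\mathbb E\big[-\tau+\mathbf 1_{\{\tau=M\}}(\varphi(y+S_M)+R)\big]+o(1). \tag{20}
$$
We use the standard bound $\mathbb P(\min_{k\le M}S_k>-j)\lesssim j/\sqrt M$ for $j\ge1$. It follows from optional stopping at the exit from $(-j,\sqrt M)$.

For a lower bound on the supremum, stop at the first $k\ge1$ with $y+S_k\le0$, or at $M$ if that is earlier. This earns $\tilde\varphi(y)-O(K/\sqrt M)$.

For an upper bound, let $N_j$ count the times $1\le k<j$ with $y+S_k\le-a$. Every $1\le\tau\le M$ satisfies
$$
\mathbb E[\varphi(y+S_\tau)-\tau]\le\tilde\varphi(y)-\mathbb EN_\tau.
$$
The supremum is therefore at most $\tilde\varphi(y)+\mathbb E(CK-N_M)^+$. If $y+S_k$ falls below $-a(CK+2)$ by time $M/2$, then $N_M\ge CK$. So the last expectation is $O(K^2/\sqrt M)=O(\epsilon^{1/40})$.

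Thus $\tilde W(n,x)/G=\tilde\varphi(y)+o(1)$. By (19), the optimal threshold lies at $x=x_*+d_0+\bar\rho+o(1)$. Since $c-q_n\to0$, we have $x_*=n(q_n-c)/\sigma$ and $t_*/n\to1$. Lemma 2 then gives $\eta(rt_*)=\eta(rn)+o(1)$. Multiplying by $\sigma$ completes the proof. ∎

### A.4 Proof of Proposition 3

Here $rt\to\infty$, so (3) and (4) give $n(c-q_n)=\sigma/\sqrt{2r}+o(1)$.

Let $s=cn+\sigma x$ with $x$ bounded. Then
$$
\frac n\sigma(\hat p_k-c)=\frac n{n+k}(x+S_k).
$$
The law of any fixed number of outcomes approaches their law under $\mathbb P_c$ in total variation. The tail $\sum_{k>M}\gamma^k(|x|+ak)$ is uniformly small for large $M$. Hence $n\tilde V/\sigma=f(x)+o(1)$, where
$$
f(x)=\sup_{\tau\ge1}\mathbb E_c\sum_{k<\tau}\gamma^k(x+S_k).
$$
The function $f$ is continuous and increases with slope at least one. It has a unique zero $x_0$, which is bounded, and the optimal threshold lies at $x_0+o(1)$.

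Starting from $x_0$, it is optimal to stop at $\tau=\min\{k\ge1:S_k\le0\}$. The Spitzer–Baxter identity [11, Ch. XVIII] states that
$$
\mathbb E_c\sum_{k<\tau}\gamma^ke^{-\theta S_k}=\exp\sum_{k\ge1}\frac{\gamma^k}k\mathbb E_c[e^{-\theta S_k};S_k>0].
$$
Take its logarithmic derivative at $\theta=0$ and use $f(x_0)=0$. This gives $x_0=-\sum_{k\ge1}\gamma^k\mathbb E_cS_k^+/k$, and the proposition follows. ∎

### A.5 Proof of Proposition 4

Pass to a subsequence on which $c$ and $q_n$ converge. In limiting expressions, denote the limits by $c$ and $q<c$.

By (4), $n\mathrm{KL}(q_n)=\beta(t)^2/2t$, and this tends to infinity. So $rt\to0$, and (3) gives
$$
e^{-n\mathrm{KL}(q_n)}\sim rt\sqrt{16\pi n\,\mathrm{KL}(q_n)},\qquad \log(1/r)=O(n). \tag{21}
$$

**The gain-to-cost ratio.** Take $s=nq_n+y$ with $y$ fixed, and with $y>0$ if $q=0$. In the notation of Step 1 of A.3, define
$$
\Gamma=\frac{\mathbb E(p-c)^+}{(1-\gamma)(c-\hat p)}=\frac{h_+}{(1-\gamma)|v|m},
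$$
where the expectation is under the posterior.

Substituting $\theta=w/|x|$ and using dominated convergence gives $h_+\sim(2\pi)^{-1/2}x^{-2}$. The same substitution shows that the posterior reweighted by $(p-c)^+$ concentrates at $c$. The posterior itself concentrates at $q$. From (12) and (21),
$$
\Gamma\sim\frac{\sqrt{2\hat p(1-\hat p)}}{(c-q)\sqrt{\mathrm{KL}(q)}}\exp\Big(\int_{s-y}^s\lambda(w/n)\,dw-\vartheta\Big).
$$
If $q=0$, the integral equals $y\log(1/\hat p)+O_y(1)$. Therefore
$$
\Gamma\to\frac{e^{\lambda(q)(y-\Delta(q))}}{L(q)}\quad(q>0),\qquad \log\Gamma=\big(y-\tfrac12\big)\log\frac1{\hat p}+O_y(1)\quad(q=0). \tag{22}
$$
Put $\Delta(0)=1/2$ and take $y\ne\Delta(q)$. Then $\Gamma$ has a limit $\Gamma_\infty\in[0,\infty]$.

**A one-sided test.** For $p_0\in(q,c)$, let $\tau_0=\min\{k\ge1:Y_k\le p_0k\}$. If $q=0$, any such $p_0$ will do. If $q>0$, choose $p_0$ so that $\ell_k=\lambda(q)(Y_k-p_0k)$ is the log-likelihood ratio of $\mathbb P_c$ to $\mathbb P_q$. Then
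$$
\sup_{\tau\ge1}\frac{\mathbb P_c(\tau=\infty)}{\mathbb E_q\tau}=\frac{\mathbb P_c(\tau_0=\infty)}{\mathbb E_q\tau_0}=L(q). \tag{23}
$$
This is due to Lorden [21], and a proof is included for completeness. The second equality follows from the ladder identities [11, Ch. XII]
$$
\mathbb P_c(\tau_0=\infty)=e^{-\sum_k\mathbb P_c(\ell_k\le0)/k},\qquad \mathbb E_q\tau_0=e^{\sum_k\mathbb P_q(\ell_k>0)/k}.
$$
For the first, call the supremum $1/w_0$, and let $f(w)=\sup_{\tau\ge1}[w\,\mathbb P_c(\tau=\infty)-\mathbb E_q\tau]$. This function is continuous, is at most $w$, and is positive exactly when $w>w_0$. It satisfies $f(w)=-1+\mathbb E_qf^+(we^{\ell_1})$. Iterating from $w_0$ gives
$$
0=f(w_0)\le-\mathbb E_q(\tau_0\wedge M)+w_0\,\mathbb P_c(\tau_0>M).
$$
Letting $M\to\infty$ proves (23).

**Acceptance above the threshold.** Follow $\tau_0$ for $M$ steps. Afterwards, stop at the first $k$ with $Y_k\le ck-\sqrt{k\log k}$. For $p\ge c$, Hoeffding's inequality shows that this rule never stops with probability at least $\mathbb P_c(\tau_0>M)-1/M$.

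The loss $\mathbb E[(c-p)^+\sum_{k<\tau}\gamma^k]$ splits into three parts.

- The terms $k\le M$ contribute at most $(c-q)\mathbb E_q\tau_0+o(1)$.
- The terms $k>M$ with $p\le p_0$ contribute at most $\sum_{k>M}\mathbb P_{p_0}(Y_k>ck-\sqrt{k\log k})$. This vanishes as $M\to\infty$.
- On $(p_0,c)$ the posterior density is exponentially small in $n$, by (12). Hoeffding's inequality also gives
$$
\int_{p_0}^c(c-p)\,\mathbb P_p\big(Y_k>ck-\sqrt{k\log k}\big)\,dp\lesssim\frac{\log k}k.
$$
By (21), $\sum_k\gamma^k(\log k)/k=O(n^2)$. So the remaining terms contribute $o(1)$.

Letting $n\to\infty$ and then $M\to\infty$,
$$
\liminf\tilde V\ge(c-q)\big[\Gamma_\infty\mathbb P_c(\tau_0=\infty)-\mathbb E_q\tau_0\big].
$$
By (22) and (23), this is positive when $y>\Delta(q)$.

**Rejection below the threshold.** Let $y<\Delta(q)$. If $q=0$, then $\Gamma\to0$, and (1) gives $\tilde V\le(c-\hat p)(\Gamma-1)<0$ eventually.

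If $q>0$, take optimal rules in (1). Along any subsequence, a diagonal argument gives a further subsequence on which their decisions converge at every finite history. Call the limiting rule $\tau\ge1$. For any $j\le\infty$,
$$
\gamma^M(j\wedge M)\le\sum_{k<j}\gamma^k\le M+\frac{\mathbf 1_{\{j>M\}}}{1-\gamma}.
$$
The two concentration statements above therefore give, for each $M$,
$$
\limsup\tilde V\le(c-q)\big[\Gamma_\infty\mathbb P_c(\tau>M)-\mathbb E_q(\tau\wedge M)\big].
$$
Let $M\to\infty$. By (23) and $\mathbb E_q\tau\ge1$, the limit is at most $(c-q)(\Gamma_\infty L(q)-1)<0$.

Hence $n(c_n-q_n)\to\Delta(q)$. Since $\Delta(q_n)\to\Delta(q)$, the proposition follows. ∎
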